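# Concurrent Neural Networks: the cost of forecasting several steps ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Garnier's model of competing time series, next week's market shares depend on the competitors through a single sum, the total competitiveness. The associated neural network uses the same formula to forecast $h$ weeks ahead. We ask whether the model justifies this and, if not, how many sums are needed. When competitiveness is nondecreasing in past sales, the formula is exact at a horizon $h\ge2$ only if past sales have no effect at all. For $d$ products and Lipschitz competitiveness, the number of sums needed for accuracy $\varepsilon$ has exact order $\min(d,\varepsilon^{-(h-1)})$ in the worst case. As the horizon grows, this number has a transition at Lipschitz constant $1$. Below $1$ it levels off at $\exp\Theta(\log^2(1/\varepsilon))$. Above $1$ it is $\exp\Theta(h^2)$, even at fixed accuracy. The lower bounds hold for arbitrary continuous features and an arbitrary output function.

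## 1 Introduction

To forecast the sales of one product in a large category, one has to summarize its competitors. Garnier [Gar20] proposed a very economical summary. Each product receives a weight, computed from its last market share and from covariates such as its price. Its expected share is this weight divided by one plus the sum of all weights. The Concurrent Neural Network (Conc-NN) learns the weight function from data.

The model describes one week, whereas the network is trained to forecast $4$, $8$ or $12$ weeks ahead, with the same formula and a new weight function. This would be harmless if the family of models were closed under iteration, as first-order linear autoregressions are. We show that it is not, and we measure how far it is from being closed. To do so, we let the network pool $r$ sums over the products in place of one, and we determine how large $r$ must be.

The answer has a simple explanation. The total weight in week $h$ is a sum over the products, but its terms depend on the $h-1$ earlier totals. A network that pools only once can tabulate this sum for all values of those totals, on a grid of mesh $\varepsilon$. We prove that, in a large market, no network does substantially better.

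Section 2 recalls the model and defines the forecasters. Section 3 settles the question of closure. Section 4 proves the matching bounds on the number of sums, and Section 5 applies them to Conc-NN.

### Previous Work

Market shares proportional to an attraction are classical [BKL75]. The dynamic Poisson version is due to [Gar20], which studies the one-step estimation risk under a contraction condition and evaluates longer horizons empirically. Direct and iterated forecasts are compared for linear models in [MSW06]. Summarizing a population by a few moments is standard in macroeconomics since [KS98].

Networks that pool sums are known as Deep Sets [Z+17]. One pooling layer is universal if it is wide enough [SL20], and a width linear in the size of the set suffices [A+23]. Two lower bounds are closest to ours. Wagstaff et al. [W+22] construct a function of $d$ numbers that cannot be approximated with fewer than $d$ sums. Zweig and Bruna [ZB22] prove an exponential separation between pooling over elements and pooling over pairs, for analytic activations. Neither gives a rate in the accuracy or the horizon for a dynamic model. Our bounds give both, are matched by upper bounds, and need only continuity of the features.

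Several ideas in the proofs are borrowed. The halving step in the Appendix is the Hobby–Rice theorem [HR65], with the proof of [Pin76], and its iteration follows Stromquist and Woodall [SW85]. The use of orthogonal sinusoids against linear approximation is classical, see [Bar93]. Lemma 2 uses a propagation of chaos coupling [Szn91]. The comparison between one round of pooling and several is analogous to the study of rounds in communication complexity [NW93].

**Notation.** We write $\|x\|=\sum_i|x_i|$ and $x_+=\max(x,0)$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Model

### 2.1 Observations

There are $d$ products. Product $i$ sells $x_{i,t}$ units at date $t$, and its market share is $y_{i,t}=x_{i,t}/s(t)$, where the volume $s(t)>0$ is known. Its covariates $\theta_{i,t}$ are also known. They belong to a compact convex set $\Theta\subset\mathbb R^p$ with more than one point.

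The present date is $0$ and the horizon is $h$. The *record* of product $i$ is
$$z_i=(y_{i,0},\theta_{i,1},\dots,\theta_{i,h})\in\mathcal Z=[0,\infty)\times\Theta^h .$$
A *market* is a list $z=(z_1,\dots,z_d)$. The current shares are treated as real inputs.

### 2.2 Modeling competition

Let $\phi:[0,\infty)\times\Theta\to[0,\infty)$ be continuous, and let $(N_{i,t})$ be independent Poisson processes of rate $1$. The model of [Gar20] is
$$w_{i,t}=\phi(y_{i,t-1},\theta_{i,t}),\qquad Z_t=1+\sum_{j=1}^dw_{j,t},\qquad x_{i,t}=N_{i,t}\Big(s(t)\frac{w_{i,t}}{Z_t}\Big).\tag{1}$$
The quantity to forecast is $m_i(z)=\mathbb E[y_{i,h}]$, for the process started from $z$.

Put $S(w)=w/(1+\|w\|)$. The *noise-free model* replaces the last equation of (1) by $y_t=S(w_t)$. We denote its shares at date $h$ by $m^\infty(z)$.

### 2.3 Modeling the forecaster

Conc-NN predicts
$$\widehat y_i=\alpha\,\frac{\psi(z_i)}{1+\sum_j\psi(z_j)},\tag{2}$$
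with a scale factor $\alpha>0$ and a learned function $\psi\ge0$. In [Gar20], $\psi$ receives the covariates of the target date only. Giving it the whole record can only help.

More generally, a *direct forecaster of width $r$* is
$$\widehat y_i(z)=\rho\Big(z_i,\ \sum_{j=1}^d\Psi(z_j)\Big),$$
where $\Psi:\mathcal Z\to\mathbb R^r$ is continuous and $\rho$ is any function. Both may depend on $\phi$, $s$, $d$ and $h$. The *error* of the forecaster is $\sup_z\|\widehat y(z)-m(z)\|$. It is an approximation error, which more training data cannot reduce.

### 2.4 Summary

Fix $\tau>0$ and $B\ge2$. Let $\Phi_d$ be the set of continuous functions $\phi$ that are nondecreasing and $\tau$-Lipschitz in the share, with $0\le\phi\le B/d$.

The Lipschitz condition is that of [Gar20], and monotonicity agrees with the fitted function reported there. The bound $B/d$ says that no product expects a share of larger order than $1/d$.

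Let $r_h(\varepsilon,d)$ be the least $r\ge1$ such that, for every $\phi\in\Phi_d$ and all volumes $s(t)$, some direct forecaster of width $r$ has error at most $\varepsilon$. Let
$$r_h(\varepsilon)=\sup_d r_h(\varepsilon,d).$$
By (1), $r_1(\varepsilon)=1$.

## 3 Closure of the model under iteration

In this section $\phi$ need not belong to $\Phi_d$.

**Theorem 1.** *Let $d\ge2$ and $h\ge2$.*

1. *If $m$ has the form (2) for some $\alpha>0$ and some function $\psi\ge0$, then $m$ does not depend on the current shares.*
2. *If $\phi$ is nondecreasing in the share, then $m$ has the form (2) if and only if $\phi$ does not depend on the share.*

**Remark 1.** The noise matters here. For $\phi(y,\theta)=ay$ with $a>0$,
$$m_i^\infty=\frac{a^hy_{i,0}}{1+(a+\dots+a^h)\|y_0\|},$$
which has the form (2) with $\alpha<1$. By Theorem 1, this closure fails at every finite volume.

*Proof.* 1. We may assume that $\phi$ is not constant, so its range $I$ is an interval with nonempty interior. Fix all covariates of dates $2,\dots,h$, and let $w\in I^d$ be the vector of weights at date $1$. Then $m_i=M_i(\lambda)$, where $\lambda=s(1)S(w)$ and
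$$M_i(\lambda)=\sum_{x\in\mathbb N^d}\mathbb E[y_{i,h}\mid x_{\cdot,1}=x]\ \prod_je^{-\lambda_j}\frac{\lambda_j^{x_j}}{x_j!}.$$
Since $h\ge2$, the conditional expectations lie in $[0,1]$. Hence $M_i$ is entire on $\mathbb C^d$ and bounded on $[0,\infty)^d$.

Under (2), $\alpha-\sum_jm_j$ is positive and
$$\psi(z_i)=\frac{M_i(\lambda)}{\alpha-\sum_jM_j(\lambda)}.\tag{3}$$
The right side depends only on $w$, and the left side only on $z_i$. Both are therefore a function $\psi_i(w_i)$ on $I$.

Fix the weights $w_j$ for $j\ne i$. As a function of $w_i$, the vector $\lambda=s(1)w/(1+\sum_jw_j)$ is holomorphic on the Riemann sphere, except at the point $-1-\sum_{j\ne i}w_j$. By (3), $\psi_i$ extends meromorphically to the sphere minus that point. Another choice of the other weights gives an extension that omits a different point. The two extensions agree on $I$, hence on their common domain. So $\psi_i$ is meromorphic on the whole sphere, which means that it is rational.

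We have $w=\lambda/(s(1)-\sum_j\lambda_j)$. By (2), $M_i$ thus agrees with a rational function on a nonempty open subset of $(0,\infty)^d$. On any line through this set parallel to an axis, $M_i$ is both entire and rational, hence a polynomial. It is bounded on a half-line, so it is constant on the line. Thus $\nabla M_i$ vanishes on an open subset of $\mathbb R^d$, and $M_i$ is constant.

2. If $\phi$ does not depend on the share, then (2) holds with $\alpha=1$ and $\psi(z_i)=\phi(0,\theta_{i,h})$.

Conversely, suppose that $g=\phi(\cdot,\theta)$ is not constant for some $\theta$. Give this covariate to all products at all dates. We claim that, for $t<h$,
$$\Delta_t(y)=\mathbb E[y_{1,h}-y_{2,h}\mid y_{\cdot,t}=y]$$
has the sign of $g(y_1)-g(y_2)$. This is clear for $t=h-1$. Assume it at date $t+1$.

Exchanging the first two coordinates changes the sign of $\Delta_t$ and of $\Delta_{t+1}$. If $g(y_1)=g(y_2)$, the law of the next sales is invariant under this exchange, so $\Delta_t(y)=0$. If $g(y_1)>g(y_2)$, each outcome $x$ with $x_1>x_2$ is at least as likely as the exchanged outcome, and $\Delta_{t+1}(x/s(t+1))\ge0$. Both inequalities are strict for $x=(n,0,\dots,0)$ with $n$ large. Pairing the outcomes gives $\Delta_t(y)>0$, and the claim follows.

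At $t=0$ the claim shows that $m$ depends on the current shares. By part 1, $m$ does not have the form (2). ∎

## 4 Approximation bounds on direct forecasters

### 4.1 Contraction condition

Put $A_h=1+\tau+\dots+\tau^{h-1}$.

**Lemma 1.** *The map $S$ is $1$-Lipschitz on $[0,\infty)^d$. For $\phi\in\Phi_d$:*

1. *two solutions of (1) with the same covariates and Poisson processes satisfy $\mathbb E\|y_t-y_t'\|\le\tau\,\mathbb E\|y_{t-1}-y'_{t-1}\|$;*
2. *if $s(t)\ge s$ for all $t$, then $\|m(z)-m^\infty(z)\|\le A_h\sqrt{d/s}$ for all $z$.*

*Proof.* With $Z=1+\|w\|$, column $j$ of the Jacobian of $S$ has norm
$$\frac{2Z-1-2w_j}{Z^2}\le1 .$$
This proves the first assertion. Part 1 follows from $\mathbb E|N(a)-N(a')|=|a-a'|$.

Given the past, $\mathbb E\|y_t-S(w_t)\|\le\sum_i\sqrt{S(w_t)_i/s}\le\sqrt{d/s}$. So the expected distance $e_t$ to the noise-free trajectory satisfies $e_t\le\tau e_{t-1}+\sqrt{d/s}$, which gives part 2. ∎

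The shares therefore contract as soon as $\tau<1$, whatever the volumes. The condition in [Gar20] is stated for the sales, and asks for $\tau<1/3$ when the volume is constant.

### 4.2 Construction of a forecaster

**Lemma 2.** *Let $\phi\in\Phi_d$ and let $K\ge2$ be an integer. There is a direct forecaster of width at most $2K^{h-1}$ whose error is at most*
$$BA_h\Big(\frac1K+\frac1{\sqrt d}\Big).$$
*For $h=2$, its error is also at most $BA_2/K+B^2/(2d)$.*

*Proof.* For $c\in[0,1]^h$, let $(w^c_{i,t},y^c_{i,t})$ be the process (1) with $1/Z_t$ replaced by $c_t$. In this process the products are independent. The function
$$\psi_{t,c}(z_i)=\mathbb E\,w^c_{i,t}$$
depends on $c$ only through $c_1,\dots,c_{t-1}$. It is continuous in $z_i$, by dominated convergence.

Let $G=\{1/K,2/K,\dots,1\}$. The components of $\Psi$ are the functions $\psi_{t,c}$ with $1\le t\le h$ and $(c_1,\dots,c_{t-1})\in G^{t-1}$. There are at most $2K^{h-1}$ of them.

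The function $\rho$ works through the dates in order. Having chosen $c_1,\dots,c_{t-1}$, it reads
$$\bar Z_t=1+\sum_j\psi_{t,c}(z_j)$$
from the pooled vector, and rounds $1/\bar Z_t$ up to a point $c_t$ of $G$. It returns $\widehat y_i=c_h\psi_{h,c}(z_i)=\mathbb E\,y^c_{i,h}$.

Let $Z^c_t=1+\|w^c_t\|$. It has mean $\bar Z_t$ and, by independence, variance at most $B^2/(4d)$. Moreover
$$\|S(w^c_t)-c_tw^c_t\|\le|Z^c_t-\bar Z_t|+B/K.$$
Drive $y$ and $y^c$ by the same Poisson processes, and put $e_t=\mathbb E\|y_t-y^c_t\|$. By Lemma 1,
$$e_t=\mathbb E\|S(w_t)-c_tw^c_t\|\le\tau e_{t-1}+B/\sqrt d+B/K .$$
The error is at most $e_h$, which proves the first bound.

Now let $h=2$. The weights at date $1$ are deterministic, so $e_1\le B/K$ and $\|m-\mathbb ES(w^c_2)\|\le\tau B/K$. Write $w,Z,\bar Z$ for $w^c_2,Z^c_2,\bar Z_2$. From
$$\frac1Z-\frac1{\bar Z}=-\frac{Z-\bar Z}{\bar Z^2}+\frac{(Z-\bar Z)^2}{Z\bar Z^2}$$
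and independence, we get
$$\sum_i\Big|\mathbb E\frac{w_i}Z-\frac{\mathbb Ew_i}{\bar Z}\Big|\le\sum_i\operatorname{Var}w_i+\operatorname{Var}Z\le\frac{B^2}{2d}.$$
The last rounding adds at most $B/K$. ∎

For small markets we use the following result of [A+23]. *For all $d,n\ge1$, there is a continuous $\Psi:\mathbb R^n\to\mathbb R^{2dn+1}$ such that $\sum_{j=1}^d\Psi(z_j)$ determines the multiset $\{z_1,\dots,z_d\}$.* Since $m_i$ is a function of $z_i$ and of this multiset,
$$r_h(\varepsilon,d)\le2d(hp+1)+1.\tag{4}$$

### 4.3 Markets with the same pooled vector

As $\rho$ is arbitrary, a lower bound requires two markets whose pooled vectors are exactly equal. The next lemma derives this from a condition on linear approximation. Its loss of $2q+1$ points does not depend on the regularity of the features.

**Lemma 3.** *Let $F_0:[0,1]^k\to\mathbb R^{q-1}$ and $g:[0,1]^k\to\mathbb R$ be continuous. Assume that*
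$$\sup_\vartheta\,|g(\vartheta)-\langle a,F_0(\vartheta)\rangle-a_0|\ge\tfrac12\qquad\text{for all }a\in\mathbb R^{q-1},\ a_0\in\mathbb R.$$
*Then, for every $n\ge2q+1$, there are two lists $(\vartheta^j)_{j\le n}$ and $(\tilde\vartheta^j)_{j\le n}$ in $[0,1]^k$ such that*
$$\sum_jF_0(\vartheta^j)=\sum_jF_0(\tilde\vartheta^j),\qquad\sum_jg(\vartheta^j)-\sum_jg(\tilde\vartheta^j)=n-2q-1 .$$

*Proof.* Let $F=(F_0,g)$, and let $D$ be the compact set of all differences $F(\vartheta)-F(\tilde\vartheta)$. Suppose that $(0,1)$ is not in the convex hull of $D$. By separation, there is $(a,\beta)$ with
$$\beta>\max\big(\langle a,F_0\rangle+\beta g\big)-\min\big(\langle a,F_0\rangle+\beta g\big).$$
Then $\beta>0$, and $g+\langle a/\beta,F_0\rangle$ is at uniform distance less than $1/2$ from a constant. This contradicts the assumption.

So $(0,1)\in\operatorname{conv}D$. By Lemma 5 in the Appendix, $(0,n-2q-1)$ is a sum of $n$ elements of $D$. ∎

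We now define one weight function that is hard at every width and horizon. Some affine function maps $\Theta$ onto $[-1,3]$, and maps a segment of $\Theta$ bijectively onto this interval. We may therefore assume $\Theta=[-1,3]$.

Put $b=\min(\tau/2,1/6)$ and
$$\chi_\ell(\theta)=\big(2^{-\ell}-|\theta+3\cdot2^{-\ell}|\big)_+,\qquad\ell\ge2 .$$
These tent functions are positive on disjoint subintervals of $[-1,0]$. For $u\ge0$, write $v=\min(u,1)$ and set
$$f(u,\theta)=\begin{cases}\theta_++bv+b\sum_{\ell\ge2}\chi_\ell(\theta)\sin(2^\ell v),&-1\le\theta\le1,\\[2pt]\min\big(1,\ \tau(v-\theta+2)_+\big),&2\le\theta\le3.\end{cases}$$
For $1\le\theta\le2$, interpolate linearly in $\theta$.

The function $f$ takes values in $[0,7/6]$. It is Lipschitz in $\theta$, and it is nondecreasing and $\tau$-Lipschitz in $u$. Also $f(\cdot,3)=0$. Hence
$$\phi^*(y,\theta)=f(dy,\theta)/d$$
belongs to $\Phi_d$.

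**Lemma 4.** *Let $r\ge1$, $1\le k\le h-1$ and $d\ge16(r+k+1)$. Put*
$$\delta=\frac{(b/2)^k}{20000}\,r^{-1/k}.$$
*For the weight function $\phi^*$ and all sufficiently large volumes, every direct forecaster of width $r$ has*

1. *error at least $\delta/4$;*
2. *error at least $\dfrac{\tau-1}{16\tau}\min(1,\tau^{h-k-2}\delta)$, if $\tau>1$ and $k\le h-2$.*

*Proof.* We work in the noise-free model until Step 5. In the variables $u_{i,t}=d\,y_{i,t}$ it reads
$$u_{i,t}=\frac{f(u_{i,t-1},\theta_{i,t})}{Z_t},\qquad Z_t=1+\frac1d\sum_jf(u_{j,t-1},\theta_{j,t}).$$

All initial shares are zero. The construction uses $k+1$ consecutive dates, which we number $1,\dots,k+1$. For part 2, they are the first dates. For part 1, they are the last ones, and all products have covariate $3$ before them, which keeps the shares at zero.

Set $q=r+k+1$ and $Q=\lceil6r^{1/k}\rceil$. Then $Q^k\ge2q$ and $Q\le7r^{1/k}$. Let $\ell$ be the least integer with $2^\ell\ge30\pi Q(2/b)^{k-1}$. Then
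$$2^\ell\le1320\,(2/b)^{k-1}r^{1/k}.\tag{5}$$

We call $n=\lfloor d/3\rfloor$ of the products the *background*. A background product has covariates $\vartheta\in[0,1]^k$ at dates $1,\dots,k$, covariate $-3\cdot2^{-\ell}$ at date $k+1$, and covariate $3$ afterwards. Denote its record by $z(\vartheta)$. The other products are the *probes*. They all have the same record, and they form a fraction $\nu\ge2/3$ of the market.

*Step 1: the probes control the totals.* Let $c\in[3/5,2/3]^k$. We claim that, for any background, probe covariates in $[0,1]$ can be chosen so that $1/Z_t=c_t$ for $t\le k$. The choice will depend on the background only through $\sum_j\vartheta^j$.

Put $c_0=1$. Suppose that the numbers $u_{i,t-1}$ are at most $1$ and have mean $1-c_{t-1}$. Then
$$Z_t=1+\bar\theta_t+b(1-c_{t-1}),$$
where $\bar\theta_t$ is the mean covariate of the market. We need $\bar\theta_t=1/c_t-1-b(1-c_{t-1})$, a number in $[1/3,2/3]$. The background contributes between $0$ and $1/3$ to this mean, and the probes can contribute any number in $[0,2/3]$. So the required value is attained. The numbers $u_{i,t}$ are then at most $\frac23\cdot\frac76<1$ and have mean $1-c_t$. The claim follows by induction.

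A background product therefore reaches
$$u_k=\langle\xi,\vartheta\rangle,\qquad\text{where }\ \xi_t=b^{k-t}c_tc_{t+1}\cdots c_k .$$

*Step 2: choice of the totals.* Choose $c_k,c_{k-1},\dots,c_1$ in this order. At each stage, $\xi_t$ ranges over a closed interval of positive numbers whose length is at least
$$(b/2)^{k-1}/15\ \ge\ 2\pi Q\,2^{-\ell}.$$
So there are at least $Q^k\ge2q$ attainable vectors $\xi$ for which $2^\ell\xi/(2\pi)$ has positive integer coordinates. The corresponding functions
$$g_\xi(\vartheta)=\sin\big(2^\ell\langle\xi,\vartheta\rangle\big)$$
are orthogonal in $L^2([0,1]^k)$, with squared norm $1/2$.

Let $\Psi$ be the feature map of the forecaster, and put $F_0(\vartheta)=(\Psi(z(\vartheta)),\vartheta)\in\mathbb R^{q-1}$. The components of $F_0$ and the constants span a space $H$ of dimension at most $q$. By Bessel's inequality, the squared norms of the projections of the $g_\xi$ on $H$ add up to at most $q/2$. One of them is thus at most $1/4$. The corresponding $g_\xi$ is at distance at least $1/2$ from $H$ in $L^2$, hence also in the uniform norm. We fix this $\xi$ and the associated $c$.

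*Step 3: two markets.* Since $d\ge16q$ and $q\ge3$, we have $n-2q-1\ge d/6$. Lemma 3 gives two backgrounds with the same sum of $\Psi$ and the same sum of $\vartheta$, whose sums of $g_\xi$ differ by at least $d/6$.

Complete both with the probes of Step 1, which are the same in the two markets. Give the probes covariate $1$ at date $k+1$. Then
$$Z_{k+1}=1+\nu+b(1-c_k)+\frac{b\,2^{-\ell}}d\sum_{j\le n}g_\xi(\vartheta^j).$$
The two values of $Z_{k+1}$ lie in $[5/3,13/6]$ and differ by at least $b\,2^{-\ell}/6$. The value of $f$ for a probe is the same in both markets, and lies in $[1,7/6]$. So the probes reach values $u<u'\le1$ in the two markets, and by (5),
$$u'-u\ \ge\ b\,2^{-\ell}/30\ \ge\ \delta .$$

*Step 4: amplification, for part 2 only.* In both markets, give the probes covariate $2+u$ at date $k+2$ and covariate $2$ afterwards. The background now has weight zero.

In the first market, all shares vanish from date $k+2$ on. In the second, the probes satisfy $u'_{k+2}\ge\delta/2$, and for $t\ge k+2$ we have $u'_t\le1$ and
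$$\frac1{u'_{t+1}}=\nu+\frac1{\min(1,\tau u'_t)}\le2+\frac1{\tau u'_t}.$$
Consequently
$$\frac1{u'_h}\le\frac{2\tau}{\tau-1}+\frac2{\tau^{h-k-2}\delta},\qquad\text{so}\qquad u'_h\ge\frac{\tau-1}{4\tau}\min(1,\tau^{h-k-2}\delta).$$

*Step 5: conclusion.* Let $\gamma$ be our lower bound on the gap between the probes of the two markets at date $h$. It comes from Step 3 for part 1, and from Step 4 for part 2.

The two markets have the same pooled vector and the same probe records, so their probes receive the same forecast. The noise-free shares of the probes differ in total by at least $\nu\gamma\ge2\gamma/3$. Hence $\|\widehat y-m^\infty\|\ge\gamma/3$ in one of the markets. By Lemma 1, $\|\widehat y-m\|\ge\gamma/4$ in that market as soon as all volumes exceed $d(12A_h/\gamma)^2$. This threshold does not depend on the forecaster. ∎

### 4.4 Bounds on the number of sums

**Theorem 2.** *Let $\tau>0$ and $h\ge2$. For all $d\ge1$ and $0<\varepsilon\le1$,*
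$$r_h(\varepsilon,d)\asymp\min\big(d,\ \varepsilon^{-(h-1)}\big),$$
*with constants that depend only on $h,\tau,B,p$.*

**Remark 2.** The lower bound holds for arbitrarily small $\tau$ and constant volume, so the contraction condition of [Gar20] does not improve the exponent. One covariate per week is enough to produce it. Up to constants, the best strategy is either to encode the whole market or to tabulate all possible totals.

*Proof.* Let $r=r_h(\varepsilon,d)$. If $d<16(r+h)$, then $r\ge d/(16(h+1))$. Otherwise Lemma 4, with $k=h-1$, gives
$$\varepsilon\ge\frac{(b/2)^{h-1}}{80000}\,r^{-1/(h-1)} .$$
This proves the lower bound.

The upper bound of order $d$ is (4). For the other one, take $K=\lceil2BA_h/\varepsilon\rceil$. Use Lemma 2 when $d\ge K^2$, and (4) otherwise. This gives
$$r_h(\varepsilon)\le3(hp+1)\,K^{\max(h-1,2)},\tag{6}$$
which is the claim for $h\ge3$. For $h=2$, use the second bound of Lemma 2 when $d\ge B^2/\varepsilon$, and (4) otherwise. ∎

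We now let the horizon vary as well.

**Theorem 3.** *Let $\tau\ne1$ and write $L=\log(1/\varepsilon)$. There is $\varepsilon_0>0$ such that, for all $h\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log r_h(\varepsilon)\asymp\begin{cases}L\,\min(h,L)&\text{if }\tau<1,\\ h\,(h+L)&\text{if }\tau>1.\end{cases}$$
*The constants and $\varepsilon_0$ depend only on $\tau,B,p$.*

**Remark 3.** Under contraction, one width serves all horizons, but it grows faster than any power of $1/\varepsilon$. For every $\tau>1$, the fixed accuracy $\varepsilon_0$ already costs $\exp\Theta(h^2)$ sums.

*Proof.* *Upper bounds.* If $\tau>1$, then $\log K=O(h+L)$ in (6), which gives the claim. If $\tau<1$, then $\log K=O(L)$, so $\log r_h(\varepsilon)=O(hL)$.

Still for $\tau<1$, let $h_0\ge2$ be the least integer with $\tau^{h_0}\le\varepsilon/2$, so that $h_0=O(L)$. For $h>h_0$, we have $\mathbb E\|y_{h-h_0}\|\le1$. By Lemma 1, restarting from zero shares at date $h-h_0$ changes $m$ by at most $\varepsilon/2$. Hence $r_h(\varepsilon)\le r_{h_0}(\varepsilon/2)$, whose logarithm is $O(L^2)$.

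*Lower bounds.* Let $r=r_h(\varepsilon)$ and take $d\ge16(r+h)$. Put $\Lambda=\log(160000/b)$, so that $\delta/4\ge e^{-\Lambda k}r^{-1/k}$ in Lemma 4. Part 1 of that lemma gives
$$\log r\ge k(L-\Lambda k),\qquad1\le k\le h-1 .$$
Take $k=\min(h-1,\lfloor L/(2\Lambda)\rfloor)$, which is at least $1$ for small $\varepsilon_0$. We obtain a lower bound of order $L\min(h,L)$. This settles the case $\tau<1$, and also the case $\tau>1$ with $h\le L$.

Finally, let $\tau>1$ and $h>L$. If $\varepsilon_0<(\tau-1)/(16\tau)$, part 2 of Lemma 4 forces $\tau^{h-k-2}\delta<1$. Therefore
$$\log r\ge k\big((h-2)\log\tau-k(\log\tau+\Lambda)\big),\qquad1\le k\le h-2 .$$
Take
$$k=\Big\lfloor\frac{(h-2)\log\tau}{2(\log\tau+\Lambda)}\Big\rfloor .$$
Since $h>\log(1/\varepsilon_0)$, this $k$ is positive and of order $h$ when $\varepsilon_0$ is small. So $\log r$ is at least of order $h^2$, and $h^2\ge h(h+L)/2$. ∎

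## 5 Application to the Concurrent Neural Network

Conc-NN is a direct forecaster of width $1$. By Theorem 1, it is misspecified at every horizon $h\ge2$ when the data follow model (1) with a nontrivial nondecreasing feedback. For $\phi^*$, large volumes and $d\ge16(h+1)$, Lemma 4 bounds its error from below independently of $d$ and of the size of the network $\psi$. Widening the pooling layer helps only slowly. At the horizons $4$, $8$ and $12$ used in [Gar20], the worst-case error in large markets decreases like $r^{-1/3}$, $r^{-1/7}$ and $r^{-1/11}$.

Pooling repeatedly removes the difficulty. In the proof of Lemma 2, compute $\bar Z_t$ only after $c_1,\dots,c_{t-1}$ are known, and set $c_t=1/\bar Z_t$ without rounding. This uses $h$ successive sums, and the same proof bounds the error by $BA_h/\sqrt d$ at every volume. In large markets, $h$ sums computed one after another thus replace a number of order $\varepsilon^{-(h-1)}$ computed at once.

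These statements concern the worst case over weight functions, volumes and covariate plans, and we have not optimized the constants. They do not estimate the bias on any particular data set, and they are compatible with the empirical results of [Gar20].

## 6 Conclusion

The concurrent model summarizes competition by one sum for one week only. At any longer horizon, its formula is exact only when the forecast ignores the current shares. For a network that pools once, each further week multiplies the required number of sums by a factor of order $1/\varepsilon$, until that number reaches the size of the market. At fixed small accuracy, the cost stays bounded in the horizon when $\tau<1$ and grows like $\exp\Theta(h^2)$ when $\tau>1$.

We have not determined the growth in $h$ at the critical value $\tau=1$, nor the optimal width when the network pools more than once but fewer than $h$ times.

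## 7 Appendix

### 7.1 Convexity of sums of differences

**Lemma 5.** *Let $F:[0,1]^k\to\mathbb R^q$ be continuous. Let $D$ be the set of differences $F(x)-F(x')$, and let $D_n$ be the set of sums of $n$ elements of $D$. If $v\in\operatorname{conv}D$, then $nv\in D_{n+2q+1}$ for every integer $n\ge0$.*

*Proof.* The sets $D_n$ are compact, and they increase with $n$ because $0\in D$.

*Halving.* We first show that, for $n\ge1$,
$$v\in D_n\quad\Longrightarrow\quad v/2\in D_{\lfloor(n+q)/2\rfloor}.\tag{7}$$
Write $v=\sum_{j=1}^n(F(x_j)-F(x'_j))$. Define a continuous curve $\Gamma:[0,n]\to\mathbb R^q$ by $\Gamma(0)=0$ and
$$\Gamma(j-1+t)=\Gamma(j-1)+F\big((1-t)x'_j+tx_j\big)-F(x'_j),\qquad0\le t\le1 .$$
Its total increment is $v$. Its increment over any subinterval of $[j-1,j]$ belongs to $D$.

For a point $a$ of the Euclidean unit sphere of $\mathbb R^{q+1}$, cut $[0,n]$ into consecutive intervals of lengths $na_0^2,\dots,na_q^2$. Let $J(a)$ be the sum of the increments of $\Gamma$ over these intervals, taken with the signs of $a_0,\dots,a_q$. The map $J$ is continuous and odd, with values in $\mathbb R^q$. By the Borsuk–Ulam theorem it has a zero.

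At such a zero, the intervals of each sign have total increment $v/2$. Cutting also at the integers leaves at most $n+q$ pieces, each with increment in $D$. One of the two signs has at most half of the pieces. This proves (7).

*Fractional combinations.* Fix $v_0,\dots,v_q\in D$. We show that
$$\sum_l\alpha_lv_l\in D_{2q+1}\qquad\text{for all }\alpha\in[0,1]^{q+1}.\tag{8}$$
Since $D_{2q+1}$ is closed, it suffices to treat coefficients in $[0,1)$ with finitely many binary digits. We use induction on the number of digits, starting from $\alpha=0$.

Write $\alpha_l=(\beta_l+\alpha'_l)/2$, where $\beta_l\in\{0,1\}$ and $\alpha'_l\in[0,1)$ has one digit fewer. By induction, $\sum_l(\beta_l+\alpha'_l)v_l\in D_{3q+2}$. By (7), half of this vector lies in $D_{2q+1}$. This proves (8).

*Conclusion.* Let $v\in\operatorname{conv}D$. By Carathéodory's theorem, $v=\sum_{l=0}^q\mu_lv_l$ is a convex combination of $q+1$ elements of $D$. Split each $n\mu_l$ into its integer and fractional parts. The integer parts contribute an element of $D_n$. By (8), the fractional parts contribute an element of $D_{2q+1}$. ∎
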